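# Infinitesimal Subdifferential Characterization of Quasiconvexity and Convexity

Claude

*Autonomous unpublished manuscript*

Let $f$ be a lower semicontinuous function on a Banach space. We measure the failure of quasimonotonicity of its Clarke subdifferential at two points $u,v$ by a normalized defect, which always lies between $0$ and $\|u-v\|$. We prove that $f$ is quasiconvex as soon as this defect is at most $\theta\|u-v\|$ for some $\theta<1$ and every point of $\operatorname{dom}f$ is the center of balls of radii $t_n\to0$ on which the defect is $o(t_n^2)$. In dimension at least two, we determine all nondecreasing right-continuous bounds on the defect that force quasiconvexity. We also obtain a quantitative version with optimal leading constant, and a similar criterion for convexity.

## 1. Introduction

Generalized convexity of a nonsmooth function can often be recognized from a monotonicity property of its subgradients. For a lower semicontinuous function $f$ on a Banach space, Correa-Jofré-Thibault [11] proved that convexity is equivalent to monotonicity of the Clarke subdifferential $\partial f$. Aussel-Corvellec-Lassonde [3] and, independently, Luc [18] proved that quasiconvexity is equivalent to quasimonotonicity of $\partial f$. The latter theorem was extended to other subdifferentials by Penot-Quang [19] and Aussel [2]. Related criteria have been studied for robust [7], strong [6] and weak [12] quasiconvexity.

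How much of quasimonotonicity is really needed? For convexity, it is known from Rolewicz [21] and Jourani [15] that uniform errors of order higher than two are harmless. Phat-Rockafellar [20] recently gave a pointwise criterion for the convexity of locally Lipschitz or hypoconvex functions on $\mathbb R^n$. Quasiconvexity behaves differently, because it is not a local property. László-Viorel [17] prove local-to-global results for strictly quasimonotone and for pseudomonotone lower semicontinuous operators, and they point out that such results fail for quasimonotonicity.

In this note we show that two much weaker requirements suffice, for every lower semicontinuous function on every Banach space. For nonzero $u^*\in\partial f(u)$ and $v^*\in\partial f(v)$, consider
$$Q=\left(\min\left\{\frac{\langle u^*,v-u\rangle}{\|u^*\|},\ \frac{\langle v^*,u-v\rangle}{\|v^*\|}\right\}\right)^+ .$$
One always has $Q\le\|u-v\|$, and the hypothesis of [3, 18] is $Q=0$. We prove (Theorem 5.1) that $f$ is quasiconvex provided that

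- the trivial bound can be improved to $Q\le\theta\|u-v\|$, for some $\theta<1$;
- around each point of $\operatorname{dom}f$, one has $Q=o(t^2)$ on the ball of radius $t$, along some sequence $t\to0$ which may depend on the point.

No continuity of $f$ and no connectedness of its sublevel sets are assumed, and neither condition can be dropped.

Next, let $\omega\ge0$ be nondecreasing and right-continuous. In dimension at least two, the inequality $Q\le\omega(\|u-v\|)$ forces quasiconvexity exactly when $\omega(t)<t$ for all $t>0$ and $\liminf_{t\downarrow0}\omega(t)/t^2=0$ (Theorem 5.3). The theorem of [3, 18] is the case $\omega=0$. We also show that, under the first condition above, a pointwise bound $\limsup Q/\|u-v\|^2\le K$ yields a uniform estimate for short chords of all sublevel sets, with the same leading constant $K$ (Theorem 5.4). Finally, as in [3], a criterion for convexity is deduced from the quasiconvex case (Theorem 5.6).

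The main idea is to shorten, step by step, a chord that witnesses the nonconvexity of a sublevel set. No scale is skipped, and the losses of curvature are summable. The two conditions are analogous to the two obstructions, bottlenecks and curvature, that determine the reach of a manifold [1]. Other geometric antecedents are the Tietze-Klee theorem on locally convex sets [16] and the modulus of nonconvexity of Balashov-Repovš [5]. None of these results is used in the proofs.

## 2. Defects of monotonicity

In what follows, $X$ is a real Banach space with dual $X^*$, and $B_t(x)$ is the open ball with center $x$ and radius $t$. We write $a^+=\max\{a,0\}$. The supremum of an empty family of nonnegative numbers is $0$. A function $f:X\to\mathbb R\cup\{+\infty\}$ is *quasiconvex* if $f\le\max\{f(u),f(v)\}$ on every segment $[u,v]$.

Let $A:X\to X^*$ be a multi-valued operator. A *pair* of $A$ is a quadruple $\pi=(u,u^*;v,v^*)$ with $u\ne v$, $u^*\in A(u)$ and $v^*\in A(v)$. We put $|\pi|=\|u-v\|$, and we say that $\pi$ is *in* a set $V$ if $u,v\in V$. The *defect of quasimonotonicity* and the *defect of monotonicity* of $\pi$ are
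$$Q(\pi)=\left(\min\left\{\frac{\langle u^*,v-u\rangle}{\|u^*\|},\ \frac{\langle v^*,u-v\rangle}{\|v^*\|}\right\}\right)^+,\qquad M(\pi)=\frac{\langle u^*-v^*,v-u\rangle^+}{2+\|u^*\|+\|v^*\|},$$
with $Q(\pi)=0$ if $u^*=0$ or $v^*=0$. Both lie between $0$ and $|\pi|$. The operator $A$ is *quasimonotone* when $Q\equiv0$, and *monotone* when $M\equiv0$.

The two defects are linked by adding a variable. We give $X\times\mathbb R$ the norm $\max\{\|x\|,|s|\}$.

**Proposition 2.1.**

(i) *A function $f:X\to\mathbb R\cup\{+\infty\}$ is convex if and only if $\hat f(x,s)=f(x)-s$ is quasiconvex.*

(ii) *Let $\hat A(x,s)=A(x)\times\{-1\}$, and let $\hat\pi=((u,s),(u^*,-1);(v,t),(v^*,-1))$ be a pair of $\hat A$ with $Q(\hat\pi)>0$. Then $\pi=(u,u^*;v,v^*)$ is a pair of $A$, with $|\pi|\le|\hat\pi|$ and $Q(\hat\pi)\le M(\pi)$.*

**Proof.** (i) The sublevel sets of $\hat f$ are the vertical translates of the epigraph of $f$.

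(ii) We have
$$(1+\|u^*\|)Q(\hat\pi)\le\langle u^*,v-u\rangle-(t-s),\qquad(1+\|v^*\|)Q(\hat\pi)\le\langle v^*,u-v\rangle+(t-s).$$
Adding these inequalities gives $u\ne v$ and $Q(\hat\pi)\le M(\pi)$. The inequality $|\pi|\le|\hat\pi|$ is clear. □

**Remark 2.2.** The normalization in $Q$ matters. The function $f(s)=-s^4$ is not quasiconvex, although $\min\{f'(u)(v-u),f'(v)(u-v)\}\le|u-v|^4$ for all real $u,v$.

## 3. Subgradients and sublevel sets

From now on, $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, $\partial f$ is its Clarke subdifferential, and pairs are pairs of $\partial f$. For a convex Lipschitz function, $\partial$ is the subdifferential of convex analysis. We use the following facts.

(a) If $f$ is quasiconvex, then $\partial f$ is quasimonotone. If $f$ is convex, then $\partial f$ is monotone [3, Theorems 4.1 and 4.3].

(b) Suppose that $\varphi$ is convex and Lipschitz, and that $f+\varphi$ has a finite local minimum at $z$. Then for each $\varepsilon>0$ there are $u,w\in B_\varepsilon(z)$, $u^*\in\partial f(u)$ and $w^*\in\partial\varphi(w)$ with $\|u^*+w^*\|<\varepsilon$. In fact $0\in\partial f(z)+\partial\varphi(z)$, by the sum rule [8, Section 2.9].

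(c) $\partial\hat f(x,s)=\partial f(x)\times\{-1\}$.

We also use Ekeland's principle [13] in the following form. Let $\Phi$ be lower semicontinuous and bounded below on a complete metric space, let $\Phi(p_0)<+\infty$, and let $\eta>0$. Then there is a point $p$ which satisfies $\Phi(p)+\eta\operatorname{dist}(p,p_0)\le\Phi(p_0)$ and minimizes $\Phi+\eta\operatorname{dist}(\cdot,p)$.

In this section and the next, we fix a real number $r>\inf f$ and set
$$C=\operatorname{cl}\{f<r\},\qquad d=\operatorname{dist}(\cdot,C).$$
Note that $C\subset\{f\le r\}$. The first lemma is a variant of the multidirectional mean value inequality of Clarke-Ledyaev [9] (see also [4]). We prove it because $f$ is not assumed to be bounded below.

**Lemma 3.1.** *Let $x\in C$, $h\in X$ and $0<\alpha<d(x+h)$. Then there are $u\in B_{2\|h\|}(x)$ and $u^*\in\partial f(u)$ such that $\langle u^*,h\rangle>\alpha\|u^*\|$.*

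**Proof.** Choose $\beta>\alpha$ and $\gamma>0$ with $\beta+2\gamma<d(x+h)$. In particular $\beta+2\gamma<\|h\|$. Choose $a\in B_\gamma(x)$ with $f(a)<r$, so that $d(a+h)>\beta+\gamma$. The function
$$g(z)=\min_{0\le t\le1}\big(\|z-a-th\|-\beta t\big)$$
is convex and $1$-Lipschitz, with $g\ge-\beta$ and $g(a)\le0$. Consider the open set
$$W=\{z\mid g(z)<\gamma,\ \|z-a-h\|>\beta+\gamma\}.$$
If $w\in W$, then $\|w-x\|<\beta+2\gamma+\|h\|<2\|h\|$. Moreover, the minimum defining $g(w)$ is attained at some $t<1$, so $g(w+sh)\le g(w)-\beta s$ for $0\le s\le1-t$. Hence
$$\|g^*\|\le1\quad\text{and}\quad\langle g^*,h\rangle\le-\beta\qquad\text{for all }w\in W,\ g^*\in\partial g(w).\tag{3.1}$$

Choose $0<c_0<c_1$, and then $\varepsilon>0$, such that
$$c_0\beta<e^r-e^{f(a)},\qquad c_1\gamma>e^{f(a)},\qquad3\varepsilon(\|h\|+\alpha)<c_0(\beta-\alpha).$$
Let $G=\max\{c_0g,c_1g\}$ and $\Phi=e^f+G$. The function $\Phi$ is lower semicontinuous and bounded below. Ekeland's principle gives a point $z$ which satisfies $\Phi(z)\le\Phi(a)\le e^{f(a)}$ and minimizes $\Phi+\varepsilon\|\cdot-z\|$.

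Since $e^{f(z)}\le e^{f(a)}+c_0\beta<e^r$, we have $z\in C$, and so $\|z-a-h\|>\beta+\gamma$. Also $c_1g(z)\le e^{f(a)}<c_1\gamma$. Thus $z\in W$.

Put $\kappa=e^{f(z)}$ and $H(y)=G(y)-G(z)+\varepsilon\|y-z\|$. Then $e^{f(y)}\ge\kappa-H(y)$ and $H(y)=O(\|y-z\|)$. Therefore, for $y$ near $z$,
$$f(y)\ge f(z)+\log\big(1-H(y)/\kappa\big)\ge f(z)-\big(H(y)+\varepsilon\|y-z\|\big)/\kappa .$$
So $z$ is a local minimum of $f+\kappa^{-1}(G+2\varepsilon\|\cdot-z\|)$. By (b) and the sum and maximum rules of convex analysis, there are $u,w\in W$, $u^*\in\partial f(u)$, $g^*\in\partial g(w)$ and $c\in[c_0,c_1]$ with $\|\kappa u^*+cg^*\|\le3\varepsilon$. By (3.1),
$$\kappa\big(\langle u^*,h\rangle-\alpha\|u^*\|\big)\ge c\beta-3\varepsilon\|h\|-\alpha(c+3\varepsilon)>0.\qquad\square$$

A *chord* is a couple $(x,y)$ of distinct points of $C$. Its *length* is $\|x-y\|$, and we write $x_\lambda=x+\lambda(y-x)$.

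**Lemma 3.2.** *Let $(x,y)$ be a chord of length $\ell$, let $0<\tau<1/4$ and let $\beta>0$. If $d(x_\tau)>\tau\beta$ and $d(x_{1-\tau})>\tau\beta$, then there is a pair $\pi=(u,u^*;v,v^*)$ such that*
$$\|u-x\|<2\tau\ell,\qquad\|v-y\|<2\tau\ell,\qquad Q(\pi)>\beta-4\tau\ell .$$

**Proof.** Apply Lemma 3.1 at $x$ with $h=\tau(y-x)$, and at $y$ with $h=\tau(x-y)$. We get points $u,v$ at the required distances, and subgradients with $\langle u^*,y-x\rangle>\beta\|u^*\|$ and $\langle v^*,x-y\rangle>\beta\|v^*\|$. The conclusion follows because $\|(v-u)-(y-x)\|<4\tau\ell<\ell$. □

## 4. Shortening of chords

For $\delta>0$ and a chord $(x,y)$ of length $\ell$, put
$$\psi(\lambda)=d(x_\lambda)-\delta\ell^2\lambda(1-\lambda),\qquad m_\delta(x,y)=\max_J\ \min_{\lambda\in J}\psi(\lambda).$$
Here $J$ runs over the *quarters*, that is, the closed subintervals of $[0,1]$ of length $1/4$. The function $m_\delta$ is continuous. We call the chord a *$\delta$-arch* if $m_\delta(x,y)\ge0$. A $\delta$-arch is also a $\delta'$-arch for $0<\delta'\le\delta$.

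If $C$ is not convex then, being closed, it has a chord with $]x,y[\,\cap\,C=\emptyset$. This chord is a $\delta$-arch for all small $\delta>0$.

The *enlargement* of a quarter $J=[\sigma,\sigma+1/4]$ is the interval $[s,t]$ given by
$$s=\max\{\lambda\in[0,\sigma]\mid\psi(\lambda)\le0\},\qquad t=\min\{\lambda\in[\sigma+1/4,1]\mid\psi(\lambda)\le0\}.$$
It is well defined because $\psi(0)=\psi(1)=0$. Since $\psi$ is continuous, and positive on $]s,\sigma]$ and on $[\sigma+1/4,t[$, we have
$$\psi\ge0\text{ on }J\ \Longrightarrow\ \psi\ge0\text{ on }[s,t],\qquad\quad m_\delta(x,y)\le0\ \Longrightarrow\ t-s\le3/4.\tag{4.1}$$
We shall also use the elementary inequality
$$(1-6\delta\ell)(1+3\delta\ell)^2<1.\tag{4.2}$$

**Lemma 4.1.** *Let $(x,y)$ be a chord of length $\ell$ with $\delta\ell\le1/60$. Let $[s,t]$ be the enlargement of a quarter, let $k=(t-s)\ell$, and let $0<\varepsilon\le\delta\ell k/2$. Then there is a chord $(x',y')$ in $B_{3\ell/2}(x)$ whose length $\ell'$ satisfies*
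$$|\ell'-k|\le3\delta\ell k\le k/20,\tag{4.3}$$
*and such that*
$$d(x'_\mu)-\delta k^2\mu(1-\mu)\ge\psi\big((1-\mu)s+\mu t\big)-\varepsilon\qquad\text{for all }\mu\in[0,1].\tag{4.4}$$

**Proof.** Choose $x',y'\in C$ with $\|x'-x_s\|\le d(x_s)+\varepsilon$ and $\|y'-x_t\|\le d(x_t)+\varepsilon$. Since $\psi(s),\psi(t)\le0$, both distances are at most $\delta\ell^2/4+\varepsilon$. Hence $x',y'\in B_{3\ell/2}(x)$, and (4.3) follows from $\ell\le4k$.

For $\lambda=(1-\mu)s+\mu t$, we have
$$\begin{aligned}\|x'_\mu-x_\lambda\|&\le\delta\ell^2\big[(1-\mu)s(1-s)+\mu t(1-t)\big]+\varepsilon\\&=\delta\ell^2\lambda(1-\lambda)-\delta k^2\mu(1-\mu)+\varepsilon.\end{aligned}$$
This gives (4.4), because $d$ is $1$-Lipschitz. □

Every arch is detected by a pair of comparable length.

**Lemma 4.2.** *Let $(x,y)$ be a $\delta$-arch of length $\ell$ with $\delta\ell\le1/60$. Then there is a pair $\pi$ in $B_{2\ell}(x)$ such that*
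$$\ell/5\le|\pi|\le2\ell\qquad\text{and}\qquad Q(\pi)\ge\delta(1-6\delta\ell)|\pi|^2.$$

**Proof.** Take a quarter on which $\psi\ge0$. Apply Lemma 4.1 to its enlargement, with $\varepsilon=\delta k^2\tau^2$ and $0<\tau<1/4$. By (4.1) and (4.4), both $d(x'_\tau)$ and $d(x'_{1-\tau})$ are at least $\tau\delta k^2(1-2\tau)$.

Lemma 3.2, with $\beta=\delta k^2(1-3\tau)$, gives a pair $\pi$ whose points are within $2\tau\ell'$ of $x'$ and $y'$. It satisfies
$$Q(\pi)>\delta k^2(1-3\tau)-4\tau\ell',\qquad\tfrac{19}{20}(1-4\tau)k\le|\pi|\le(1+4\tau)(1+3\delta\ell)k.$$
Since $\ell/4\le k\le\ell$ and the inequality (4.2) is strict, all the assertions hold when $\tau$ is small enough. □

The next lemma is the central step.

**Lemma 4.3.** *Let $(x,y)$ be a $\delta$-arch of length $\ell$ with $\delta\ell\le1/60$, and put $\delta'=\delta(1-6\delta\ell)$. Assume that, for some $\theta\in[0,1[$,*
$$Q(\pi)\le\theta|\pi|\qquad\text{whenever }\ \ell/2\le|\pi|\le2\ell.\tag{4.5}$$
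*Then there is a $\delta'$-arch $(x',y')$ of length $\ell'$ such that*
$$\ell/10\le\ell'\le4\ell/5\qquad\text{and}\qquad\|x'-x\|\le3\ell/(1-\theta).$$

**Proof.** The set $P$ of $\delta$-arches of length at least $\ell/2$ is closed in $X\times X$, which we equip with the sum norm. Apply Ekeland's principle to the length on $P$, starting from $(x,y)$, with $\eta=(1-\theta)/2$. We obtain $(z,w)\in P$, of length $L\in[\ell/2,\ell]$, such that $\|z-x\|\le\ell/(1-\theta)$ and
$$L\le\|z'-w'\|+\eta\big(\|z'-z\|+\|w'-w\|\big)\qquad\text{for all }(z',w')\in P.\tag{4.6}$$
If $L=\ell/2$, take $(x',y')=(z,w)$. Assume from now on that $L>\ell/2$.

We claim that $m_\delta(z,w)=0$. Otherwise $m_\delta(z,w)>0$, and every chord close to $(z,w)$ belongs to $P$. Put $z_\tau=z+\tau(w-z)$. For $z'\in C$ close to $z$, (4.6) with $w'=w$ gives
$$L\le\|z'-z_\tau\|+(1-\tau)L+\eta\big(\|z'-z_\tau\|+\tau L\big).$$
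Points $z'$ with $\|z'-z\|>2\tau L$ satisfy $\|z'-z_\tau\|>\tau L$. Thus, for all small $\tau>0$,
$$d(z_\tau)\ge\tau\theta_1L,\qquad\text{where}\quad\theta_1=\frac{1-\eta}{1+\eta}=\frac{1+\theta}{3-\theta}>\theta .$$
By symmetry, $d(z_{1-\tau})\ge\tau\theta_1L$. Fix $\theta_2\in\,]\theta,\theta_1[$. Lemma 3.2 gives a pair with $Q(\pi)>(\theta_2-4\tau)L$ and $\big||\pi|-L\big|<4\tau L$. For small $\tau$ this contradicts (4.5), and the claim is proved.

Both implications in (4.1) now apply to the chord $(z,w)$. There is therefore an enlargement $[s,t]$, with $1/4\le t-s\le3/4$, on which the function $\psi$ of this chord is nonnegative. Apply Lemma 4.1 to $(z,w)$, with $k=(t-s)L\in[\ell/8,3\ell/4]$. The resulting chord $(x',y')$ satisfies $\ell/10\le\ell'\le4\ell/5$ and
$$\|x'-x\|\le\frac{\ell}{1-\theta}+\frac{3\ell}2\le\frac{3\ell}{1-\theta}.$$
Let $q<1$ be the left-hand side of (4.2). By (4.3), $\delta'\ell'^2\le q\delta k^2$. By (4.4),
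$$d(x'_\mu)-\delta'\ell'^2\mu(1-\mu)\ge(1-q)\delta k^2\mu(1-\mu)-\varepsilon .$$
For small $\varepsilon$, the right-hand side is nonnegative on the quarter $[3/8,5/8]$. Hence $(x',y')$ is a $\delta'$-arch. □

**Proposition 4.4.** *Suppose that $C$ has a $\delta_0$-arch of length $\ell_0$ with $\delta_0\ell_0\le1/60$, and put $\delta_*=\delta_0(1-30\delta_0\ell_0)>0$. Assume that for every $\ell\in\,]0,\ell_0]$ condition (4.5) holds with some $\theta=\theta(\ell)\in[0,1[$.*

(i) *For every small $t>0$ there is a pair $\pi$ with $t/100\le|\pi|\le t$ and $Q(\pi)\ge\delta_*|\pi|^2$.*

(ii) *If $\theta$ does not depend on $\ell$, there is a point $\bar x\in C$ with the following property. For every small $t>0$ there is a pair $\pi$ in $B_t(\bar x)$ with $|\pi|\ge(1-\theta)t/850$ and $Q(\pi)\ge\delta_*|\pi|^2$.*

**Proof.** Iterating Lemma 4.3, we obtain $\delta_n$-arches $(x^n,y^n)$ of lengths $\ell_n$ such that
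$$\delta_{n+1}=\delta_n-6\delta_n^2\ell_n,\qquad\frac{\ell_n}{10}\le\ell_{n+1}\le\frac{4\ell_n}5,\qquad\|x^{n+1}-x^n\|\le\frac{3\ell_n}{1-\theta(\ell_n)}.$$
The iteration is legitimate because $\delta_n\ell_n$ decreases. Since $\sum_{j\ge n}\ell_j\le5\ell_n$, we have $\delta_n\ge\delta_0-30\delta_0^2\ell_0=\delta_*$ for all $n$. Lemma 4.2 gives pairs $\pi_n$ in $B_{2\ell_n}(x^n)$ with
$$\ell_n/5\le|\pi_n|\le2\ell_n,\qquad Q(\pi_n)\ge\delta_{n+1}|\pi_n|^2\ge\delta_*|\pi_n|^2.$$

(i) Given $t<2\ell_0$, take the first $n$ with $2\ell_n\le t$. Then $2\ell_n\ge t/10$, and $\pi_n$ has the required properties.

(ii) The sequence $(x^n)$ converges to some $\bar x\in C$, and $\|x^n-\bar x\|\le15\ell_n/(1-\theta)$. So $\pi_n$ is in $B_{t_n}(\bar x)$, where $t_n=17\ell_n/(1-\theta)$. Given $t<t_0$, take the first $n$ with $t_n\le t$. Then $t_n\ge t/10$, whence $|\pi_n|\ge\ell_n/5\ge(1-\theta)t/850$. □

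## 5. The characterizations

We can now prove the main result.

**Theorem 5.1.** *A lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ on a Banach space $X$ is quasiconvex if and only if the following two conditions hold.*

(H1) *For every $\rho>0$ there is $\theta\in[0,1[$ such that $Q(\pi)\le\theta|\pi|$ for all pairs with $|\pi|\le\rho$.*

(H2) *For every $x\in\operatorname{dom}f$,*
$$\liminf_{t\downarrow0}\ \frac1{t^2}\sup\{Q(\pi)\mid\pi\text{ in }B_t(x)\}=0 .$$

**Proof.** If $f$ is quasiconvex, then $Q\equiv0$ by (a).

Conversely, suppose that (H1) holds and that $f$ is not quasiconvex. There are $a,b\in X$, $c\in[a,b]$ and $r\in\mathbb R$ with $f(c)>r>\max\{f(a),f(b)\}$. The set $C=\operatorname{cl}\{f<r\}$ contains $a$ and $b$ but not $c$. It is not convex, so it has a $\delta_0$-arch of some length $\ell_0$ with $\delta_0\ell_0\le1/60$.

Apply (H1) with $\rho=2\ell_0$. Proposition 4.4(ii) gives $\bar x\in C\subset\operatorname{dom}f$ such that
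$$\sup\{Q(\pi)\mid\pi\text{ in }B_t(\bar x)\}\ge\delta_*\Big(\frac{1-\theta}{850}\Big)^2t^2$$
for all small $t>0$. Thus (H2) fails. □

**Remark 5.2.** Theorem 5.1 contains the sufficiency part of the theorem of [3, 18], where $Q\equiv0$ is assumed. The following functions, none of which is quasiconvex, show the role of each hypothesis.

(i) For $f(s)=-((|s|-1)^+)^3$ on $\mathbb R$, all pairs with $|\pi|\le2$ have $Q(\pi)=0$. So (H2) alone is not sufficient.

(ii) Let $f(s,t)=t+\varepsilon\cos s$ on the Euclidean plane, with $0<\varepsilon<1$. Since $\|\nabla f\|\ge1$,
$$Q(\pi)\le\tfrac12\langle\nabla f(u)-\nabla f(v),v-u\rangle^+\le\varepsilon\min\{|\pi|,|\pi|^2/2\}.$$
So (H1) holds, and the lower limit in (H2) is at most $2\varepsilon$. Thus no positive value of this lower limit can be allowed.

(iii) Let $f$ be the indicator function of $\{t\le0\}\cup\{t\ge e^s\}$ in the Euclidean plane. The two pieces are closed, convex and disjoint, so (H2) holds. Their nonzero normals are never opposite, so $Q(\pi)<|\pi|$ for every pair. Thus (H1) cannot be weakened to this strict inequality.

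We next determine which tolerances can be allowed in the definition of quasimonotonicity.

**Theorem 5.3.** *Let $X$ be a Banach space of dimension at least two, and let $\omega:\,]0,+\infty[\,\to[0,+\infty[$ be nondecreasing and right-continuous. The following are equivalent.*

(i) *Every lower semicontinuous $f:X\to\mathbb R\cup\{+\infty\}$ whose pairs satisfy $Q(\pi)\le\omega(|\pi|)$ is quasiconvex.*

(ii) *$\omega(t)<t$ for all $t>0$, and $\liminf_{t\downarrow0}\omega(t)/t^2=0$.*

*The implication* (ii)$\Rightarrow$(i) *holds in every dimension.*

**Proof.** Assume (ii), and let $f$ satisfy $Q(\pi)\le\omega(|\pi|)$. The function $\omega(t)/t$ is upper semicontinuous, so its supremum over each interval $[\ell/2,2\ell]$ is attained and is less than $1$. Thus (4.5) holds for every $\ell>0$.

If $f$ is not quasiconvex, we find an arch as in the proof of Theorem 5.1. For every small $t$, Proposition 4.4(i) then gives a pair with
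$$\omega(t)\ge\omega(|\pi|)\ge Q(\pi)\ge\delta_*(t/100)^2.$$
This contradicts (ii).

Conversely, assume that (ii) fails. If $\omega(t_0)\ge t_0$ for some $t_0>0$, the indicator function of two points at distance $t_0$ violates (i).

Otherwise there are $c,t_0>0$ with $\omega(t)\ge ct^2$ on $]0,t_0]$. Choose a unit vector $e_1$, a functional $e^*$ of norm one with $\langle e^*,e_1\rangle=1$, and a unit vector $e_2\in\ker e^*$. Let $f$ be the indicator function of the arc
$$\Gamma=\{\gamma(s)\mid|s|\le\sigma\},\qquad\gamma(s)=se_1+cs^2e_2,\tag{5.1}$$
where $\sigma>0$ is so small that $\operatorname{diam}\Gamma\le t_0$. This function is not quasiconvex.

Consider a pair with $u=\gamma(s)$ and $v=\gamma(t)$. The vector $(t-s)\gamma'(s)$ lies in the Clarke tangent cone to $\Gamma$ at $u$, also when $u$ is an endpoint, and $u^*$ lies in the polar cone. Moreover,
$$v-u=(t-s)\gamma'(s)+c(t-s)^2e_2,\qquad|t-s|=|\langle e^*,v-u\rangle|\le|\pi|.$$
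Hence $Q(\pi)\le c|\pi|^2\le\omega(|\pi|)$, and (i) fails. □

The shortening argument also gives information when the infinitesimal defect is positive. The constants below depend neither on $X$ nor on $\theta$.

**Theorem 5.4.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous on a Banach space $X$, and let $K,\rho>0$ with $150K\rho\le1$. Assume that*

- *there is $\theta\in[0,1[$ such that $Q(\pi)\le\theta|\pi|$ whenever $|\pi|\le2\rho$;*
- *for every $x\in\operatorname{dom}f$, $\ \lim_{t\downarrow0}\sup\{Q(\pi)/|\pi|^2\mid\pi\text{ in }B_t(x)\}\le K$.*

*Then, whenever $f(x),f(y)<r<+\infty$, $\ell=\|x-y\|\le\rho$ and $\lambda\in[0,1]$,*
$$\operatorname{dist}\big((1-\lambda)x+\lambda y,\{f<r\}\big)\le K(1+150K\ell)\,\lambda(1-\lambda)\,\ell^2 .$$

**Proof.** Fix $r$, and let $C$ and $d$ be as before. For $0<\ell\le\rho$, put $\delta(\ell)=K+150K^2\ell$. The number $\delta=\delta(\ell)$ is at most $2K$, and therefore
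$$\delta\ell\le1/60,\qquad\delta(1-30\delta\ell)>K,\qquad\delta(4\ell/5)\le\delta\cdot(1-6\delta\ell).\tag{5.2}$$
No chord of length $\ell$ is a $\delta(\ell)$-arch. Indeed, by the first two inequalities, Proposition 4.4(ii) would otherwise give a point at which the second assumption fails.

For $0<R\le\rho$, let $E(R)$ be the supremum of
$$\big(d(x_\lambda)-\delta(\ell)\ell^2\lambda(1-\lambda)\big)^+$$
over all chords $(x,y)$ of length $\ell\le R$ and all $\lambda\in[0,1]$. Clearly $E(R)\le R/2$.

Fix such a chord and such a $\lambda$, and put $\delta=\delta(\ell)$. Let $[s,t]$ be the enlargement of a quarter containing $\lambda$. Since $m_\delta(x,y)<0$, (4.1) gives $t-s\le3/4$. The chord $(x',y')$ provided by Lemma 4.1 thus has length $\ell'\le4\ell/5$. By (5.2), (4.3) and (4.2), we have $\delta(\ell')\ell'^2\le\delta k^2$. Writing $\lambda=(1-\mu)s+\mu t$, we deduce from (4.4) that
$$\psi(\lambda)\le d(x'_\mu)-\delta(\ell')\ell'^2\mu(1-\mu)+\varepsilon\le E(4R/5)+\varepsilon .$$
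As $\varepsilon$ is arbitrarily small, $E(R)\le E(4R/5)$. By iteration, $E(\rho)\le(4/5)^n\rho/2$ for all $n$. Hence $E(\rho)=0$. □

**Remark 5.5.** The leading constant $K$ is optimal. In the Euclidean plane, the indicator function of the arc (5.1) with $c=K$ satisfies $Q(\pi)\le K|\pi|^2$, and hence both assumptions. For small $s>0$, the chord $(\gamma(-s),\gamma(s))$ has length $\ell=2s$, and its midpoint is at distance exactly $K\ell^2/4$ from $\Gamma$.

Proposition 2.1 now carries Theorems 5.1 and 5.3 over to convexity.

**Theorem 5.6.** *For a lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ on a Banach space $X$, the following are equivalent.*

(i) *$f$ is convex.*

(ii) *Conditions* (H1) *and* (H2) *hold with $M$ in place of $Q$.*

(iii) *There is a nondecreasing right-continuous $\omega\ge0$, satisfying condition* (ii) *of Theorem 5.3, such that for all pairs*
$$\langle v^*-u^*,v-u\rangle\ge-(2+\|u^*\|+\|v^*\|)\,\omega(\|u-v\|).$$

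**Proof.** If $f$ is convex, then $M\equiv0$ by (a), so (ii) and (iii) hold.

For the converses, use (c) and Proposition 2.1(ii). Under (ii), the function $\hat f$ satisfies (H1) and (H2). Under (iii), its pairs satisfy $Q(\hat\pi)\le\omega(|\hat\pi|)$. In either case $\hat f$ is quasiconvex, by Theorem 5.1 or Theorem 5.3. By Proposition 2.1(i), $f$ is convex. □

**Remark 5.7.** The case $\omega=0$ is the theorem of Correa-Jofré-Thibault [11]. Unlike the power-type errors of [15, 21], the error allowed here grows with the norms of the subgradients, and it has to be of order higher than two only along a sequence of scales. The criterion of [20] is of a different kind, since it is localized in the subgradient variable as well. The functions $-\sqrt{|s|}$ and the indicator of $\{-1,1\}$, used in [20] to show the need for Lipschitz continuity or hypoconvexity, are excluded here by (H1) for $M$.

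The sufficiency parts of Theorems 5.1, 5.3 and 5.6, as well as Theorem 5.4, use only properties (b) and (c) of $\partial f$. They therefore remain true for the Fréchet subdifferential on Asplund spaces and for the proximal subdifferential on Hilbert spaces, where (b) follows from the fuzzy sum rule [14, 10].
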